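# Sparse and Positive Semidefinite Estimators for Covariance Matrices and other Structured Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Elem-Moment estimator of Yang, Lozano and Ravikumar is accurate and structured, but its output need not be the moment of any distribution. In particular, a covariance estimate may have negative eigenvalues. The known corrections can lose either sparsity or accuracy. We strengthen the main theorem for this estimator, for sparse and group-sparse moments subject to a semidefinite constraint. Our estimator runs in expected polynomial time, satisfies the constraint, stays sparse, and obeys the same three error bounds up to constants. For covariance matrices with sparse rows, it is simultaneously positive semidefinite, row-sparse, and rate-optimal in the Frobenius and spectral norms, with no lower bound on the smallest eigenvalue. We also determine the cost of positivity. For $p\times p$ matrices with $k$ nonzero pairs, at most $s$ per row, observed with entrywise error $\lambda$, a budget of $\varepsilon k$ false positives yields squared Frobenius error $O(\lambda^2(p+k+\sqrt{psk}/\varepsilon))$. Over a wide parameter range, no estimator improves the last term.

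## 1. Introduction

A covariance estimate is usually passed on to another procedure, which inverts it, factors it or simulates from it. Such procedures need a positive semidefinite (PSD) input. In high dimensions one also wants a sparse estimate, and the standard tool is thresholding (Bickel & Levina, 2008; Rothman et al., 2009).

Yang et al. (2014) placed thresholding in a general framework. Given an empirical moment $\widehat\mu_n$ and a decomposable regularizer $\mathcal R$, their Elem-Moment estimator minimizes $\mathcal R(\mu)$ subject to $\mathcal R^*(\widehat\mu_n-\mu)\le\lambda$. Their Theorem 1 assumes that the true moment $\mu^*$ is feasible and exactly structured, with compatibility constant $\Psi$. It bounds the error $\Delta$ by
$$
\mathcal R^*(\Delta)\le2\lambda,\qquad \|\Delta\|_2\le4\lambda\Psi,\qquad \mathcal R(\Delta)\le8\lambda\Psi^2. \tag{1}
$$
These bounds do not make the estimate a valid moment, and thresholding does not preserve positivity (Guillot & Rajaratnam, 2012).

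Three corrections are in use for covariance matrices. Projecting onto the PSD cone keeps the rate but can destroy sparsity (Cai & Zhou, 2012). Shifting or shrinking toward the identity keeps the support (El Karoui, 2008; Choi et al., 2019). We show, however, that every support-preserving correction of thresholding can lose a factor $\sqrt s$ in Frobenius norm when rows have $s$ nonzero entries. Finally, one can combine an $\ell_1$ penalty with an eigenvalue constraint or barrier (Rothman, 2012; Xue et al., 2012; Liu et al., 2014). As far as we know, sparsity guarantees for these programs are limited to the case in which positivity is automatic, such as $\lambda_{\min}(\Sigma^*)\gtrsim s\lambda$. This raises the following question:

*"Can a tractable estimator satisfy the bounds (1) while being both valid and sparse?"*

We show that it can. The estimator first finds a valid, possibly dense, solution of a convex program. It then rounds the small entries of that solution at random and corrects the diagonal. Deleting $s$ entries of size $\lambda$ per row can move an eigenvalue by $s\lambda$. Unbiased rounding needs a diagonal correction of only $\sqrt s\,\lambda$ in root mean square, which the Frobenius rate can absorb. Rounding creates some false positives, and two lower bounds show that these are unavoidable.

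Several of the tools are borrowed. The rounding rule is that of Arora et al. (2006), following Achlioptas & McSherry (2007) and Maurey's sampling argument (Pisier, 1981). Pruning overloaded rows, and applying Grothendieck's inequality to sparse random matrices, follow Feige & Ofek (2005) and Le et al. (2017). Hiding many weak entries of one sign is an idea from the lower bound of Cai & Zhou (2012).

## 2. Setup

We observe an estimate $\widehat\mu_n$ of $\mu^*=\mathbb E[\phi(X)]\in\mathbb R^m$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|_{\rm op}$ is the spectral norm.

### 2.1. Example: Sparse Covariance Matrices

Here $\mu^*$ is the upper triangle of a $p\times p$ covariance matrix $\Sigma^*$. A *false positive* of an estimate $\widehat\Sigma$ is a pair $i<j$ with $\widehat\Sigma_{ij}\ne0=\Sigma^*_{ij}$.

Validity alone is easy to obtain, since adding a constraint satisfied by $\mu^*$ leaves the proof of (1) unchanged. The difficulty is that an $\ell_1$ penalty need not produce zeros once the constraint is active. Consider the estimator of Xue et al. (2012), with eigenvalue floor zero:
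$$
\underset{S\succeq0}{\text{minimize}}\quad \tfrac12\|S-Y\|_F^2+\tau\|S\|_{1,\rm off}. \tag{2}
$$

**Proposition 1.** *Fix an integer $a\ge1$ and $0<\lambda\le1/(160a)$. For all large $p$ there are PSD matrices $\Sigma^*$ and $Y$ with $\|Y-\Sigma^*\|_\infty\le\lambda$, such that $\Sigma^*$ has at most $10a+4$ off-diagonal nonzeros per row, while the solution of (2) has no zero entry for any $0<\tau\le a\lambda$.*

### 2.2. General Moments

Partition the coordinates into $k_0$ unpenalized groups $\mathcal G_0$ and a collection $\mathcal G$ of penalized groups. Fix $\nu\ge2$, and write $|u|$ for the dual $\ell_{\nu^*}$ norm on a group, so that $\|u\|_\nu\le\|u\|_2\le|u|$. The regularizer and its dual are
$$
\mathcal R(\mu)=\sum_{g\in\mathcal G}\|\mu_g\|_\nu,\qquad \mathcal R^*(\mu)=\max_{g\in\mathcal G}|\mu_g|.
$$
This family contains both regularizers to which Yang et al. apply their Theorem 1.

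Validity is described by a linear map $\mathcal A$ from $\mathbb R^m$ to the symmetric $N\times N$ matrices: $\mu$ is valid if $\mathcal A(\mu)\succeq0$. We assume that some vector $e$ supported on $\mathcal G_0$ has $\mathcal A(e)=I$. For each $g\in\mathcal G$ we are given a matrix $0\preceq B_g\preceq4I$ such that
$$
\mathcal A(u)^2\preceq|u|^2B_g\quad\text{whenever $u$ is supported on $g$}.
$$
For sparse covariance matrices, the groups are single entries, $\mathcal G_0$ is the diagonal, and $\mathcal A(\mu)$ is the matrix itself. The matrix $B_{ij}$ is the projection onto coordinates $i$ and $j$.

### 2.3. Further Examples

For group-sparse covariance matrices, take $B_g$ to be twice the projection onto the indices that $g$ involves. For a sparse autocovariance sequence, $\mathcal A(\mu)$ is the Toeplitz matrix, $e$ is the unit vector at lag zero, and $B_g=4I$.

## 3. The Rounded-Moment Estimator

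The estimator takes a noise level $\lambda>0$, an eigenvalue floor $\kappa\ge0$, a degree bound $s>0$ and a false-positive budget $\varepsilon>0$. Put $\Lambda=24\lambda/\varepsilon$.

**Step 1 (screen).** Let $\mathcal H=\{g\in\mathcal G:|(\widehat\mu_n)_g|>2\lambda\}$ and $\mathcal W=\mathcal G\setminus\mathcal H$.

**Step 2 (solve).** Let $\widetilde\mu$ solve the convex program
$$
\begin{aligned}
\underset{\mu}{\text{minimize}}\quad&\sum_{g\in\mathcal W}|\mu_g|\\
\text{s.t.}\quad&|\mu_g-(\widehat\mu_n)_g|\le\lambda\quad\text{for all }g\in\mathcal G_0\cup\mathcal G,\\
&\mathcal A(\mu)\succeq\kappa I,\qquad \sum_{g\in\mathcal W}|\mu_g|B_g\preceq3\lambda sI .
\end{aligned}\tag{3}
$$
Denote the optimal value by $v$.

**Step 3 (round).** Independently for each $g\in\mathcal W$, replace $\widetilde\mu_g$ by $\widetilde\mu_g/\pi_g$ with probability $\pi_g=\min\{1,|\widetilde\mu_g|/\Lambda\}$, and by zero otherwise. Call the result $\mu^\circ$.

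**Step 4 (repair).** Return $\widehat\mu=\mu^\circ+\tau e$, where $\tau=\max\{0,\kappa-\lambda_{\min}(\mathcal A(\mu^\circ))\}$.

For sparse covariance matrices we use a finer last step.

**Step 4′ (prune and repair).** Call an index *overloaded* if Step 3 kept more than $\varepsilon s/4$ entries of $\mathcal W$ in its row. Delete all entries of $\mathcal W$ in overloaded rows and columns, and call the resulting matrix $\Sigma'$. Return $\widehat\Sigma=\Sigma'+\operatorname{diag}(d)$, where $d$ minimizes $\|d\|_2$ subject to
$$
\Sigma'+\operatorname{diag}(d)\succeq\kappa I,\qquad 0\le d_i\le18\lambda s.
$$

Step 3 is repeated until the draw passes certain tests. These are (9) and (10) for Step 4, and (9) and (12) for Step 4′. The tests involve only computed quantities, and each draw passes with probability at least $3/8$. Thus the randomness affects the running time but not the guarantees. As usual, we treat the convex programs as solved exactly when stating error bounds.

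## 4. Error Bounds

We do not require exact sparsity. Define the weights and the effective sparsity by
$$
w_g=\min\{1,|\mu^*_g|/\lambda\},\qquad k=\sum_{g\in\mathcal G}w_g.
$$
Then $k$ is at most the number of nonzero groups, which is $\Psi^2$ in (1). We use three conditions.

**(A1)** $|(\widehat\mu_n)_g-\mu^*_g|\le\lambda$ for all $g\in\mathcal G_0\cup\mathcal G$.

**(A2)** $\mathcal A(\mu^*)\succeq\kappa I$.

**(A3)** $\sum_{g\in\mathcal G}w_gB_g\preceq sI$.

Every valid moment satisfies (A2) with $\kappa=0$, and (A3) with any $s\ge4k$.

**Theorem 1.** *Under (A1)–(A3), Steps 1–4 return $\widehat\mu$ with $\mathcal A(\widehat\mu)\succeq\kappa I$. At most $(1+\varepsilon)k$ penalized groups of $\widehat\mu$ are nonzero, and at most $\varepsilon k$ of these vanish in $\mu^*$. The error $\Delta=\widehat\mu-\mu^*$ satisfies*
$$
\mathcal R^*(\Delta)\le C\lambda(1+\varepsilon^{-1}),\qquad
\|\Delta_{\mathcal G}\|_2\le C\lambda\sqrt{k(1+\varepsilon^{-1})},\qquad
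\mathcal R(\Delta)\le C\lambda k. \tag{4}
$$
*On the unpenalized coordinates, with $\ell=\log(2N)$,*
$$
\|\Delta_{\mathcal G_0}\|_2\le2\lambda\sqrt{k_0}+C\lambda\|e\|_2\big(\sqrt{s\ell/\varepsilon}+\ell/\varepsilon\big). \tag{5}
$$

For $\varepsilon=1$, the bounds (4) recover (1) up to constants, now for a valid estimate with at most $2k$ active groups. (When some coordinates are unpenalized, the Elem-Moment program does not constrain them, so (1) concerns the penalized ones.) For autocovariances, $s=4k$ and $\varepsilon=\ell$ give a valid sequence with $O(k\log N)$ nonzero lags besides lag zero, and total error $O(\lambda\sqrt{1+k})$.

### 4.1. Sharp Bounds for Covariance Matrices

For covariance matrices, (A3) reads $\sum_{j\ne i}\min\{1,|\Sigma^*_{ij}|/\lambda\}\le s$ for every $i$. In particular, $k\le ps/2$. Our main result removes the logarithms from (5) and also controls every row.

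**Theorem 2.** *Under (A1)–(A3), Steps 1–3 and 4′ return $\widehat\Sigma\succeq\kappa I$. It has at most $(1+\varepsilon)k$ nonzero pairs, at most $\varepsilon k$ false positives, and at most $(1+\varepsilon)s$ off-diagonal nonzeros in each row. The error $\Delta=\widehat\Sigma-\Sigma^*$ satisfies (4). Including the diagonal, it also satisfies*
$$
\|\Delta\|_F^2\le C\lambda^2\Big(p+k+\frac{\sqrt{psk}}{\varepsilon}\Big), \tag{6}
$$
$$
\|\Delta\|_{\rm op}\le\max_i\sum_j|\Delta_{ij}|\le C\lambda(1+s). \tag{7}
$$

**Remark.** Program (3) does not involve $\varepsilon$, and the proof bounds all rounding terms through $\widetilde k=v/(3\lambda)\le k$. If $v=0$ there is nothing to round. Otherwise one may choose $\varepsilon=(ps/\widetilde k)^{1/2}$ after Step 2. This gives $\|\Delta\|_F^2\le C\lambda^2(p+k)$ with at most $\sqrt{psk}$ false positives.

**Remark.** If $s$ is unknown, use the smallest value for which (3) is feasible. This value is at most the true $s$, so $v\le3\lambda ps/2$. Theorem 2 then holds with $k$ replaced by $ps$.

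Now suppose that $\mathbb EX=0$, that the coordinates of $X$ are uniformly sub-Gaussian, and that $\log p\le n$. By Bernstein's inequality and a union bound, the sample second-moment matrix satisfies (A1) with probability at least $1-p^{-10}$ for $\lambda=M\sqrt{(\log p)/n}$. Here $M$ depends only on the sub-Gaussian constant.

**Corollary 1.** *In this setting, suppose that $\Sigma^*\succeq\kappa I$ and $\max_i\sum_{j\ne i}|\Sigma^*_{ij}|^\gamma\le c_\gamma$ for some $\gamma\in[0,1)$, where $0^0=0$. Take $s=c_\gamma\lambda^{-\gamma}$ and $\varepsilon=1$. With probability at least $1-p^{-10}$, we have $\widehat\Sigma\succeq\kappa I$, each row of $\widehat\Sigma$ has at most $2s$ off-diagonal nonzeros, and*
$$
\|\widehat\Sigma-\Sigma^*\|_{\rm op}\le C(\lambda+c_\gamma\lambda^{1-\gamma}),\qquad
\tfrac1p\|\widehat\Sigma-\Sigma^*\|_F^2\le C(\lambda^2+c_\gamma\lambda^{2-\gamma}).
$$
*If $\kappa>0$, the same bounds hold for $\widehat\Sigma^{-1}-(\Sigma^*)^{-1}$, multiplied by $\kappa^{-2}$ and $\kappa^{-4}$ respectively.*

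The corollary follows from Theorem 2, the inequality $\min\{1,x\}\le x^\gamma$, and the identity $\widehat\Sigma^{-1}-(\Sigma^*)^{-1}=-\widehat\Sigma^{-1}\Delta(\Sigma^*)^{-1}$.

For $s\ge1$ these are the minimax rates of Cai & Zhou (2012), wherever their lower bounds apply. The usual positivity guarantee for thresholding requires $\lambda_{\min}(\Sigma^*)\gtrsim s\lambda$. Even for well-conditioned matrices, this restricts $s$ to order $\sqrt{n/\log p}$. Corollary 1 needs no such condition, and it gives normalized Frobenius consistency throughout $1\le s=o(n/\log p)$.

## 5. Lower Bounds

Without the positivity requirement, thresholding has no false positives under (A1) and has squared error $O(\lambda^2(p+k))$. We now show that the additional term in (6) is forced by positivity. Neither lower bound restricts computation.

### 5.1. Deterministic Noise

**Theorem 3.** *Let $q$ be a prime, $b\ge1$ an integer, $t$ a multiple of $b^2$ with $b^3\le t\le q$, and $P$ a positive multiple of $q^2$. Put $\varepsilon=1/(32b)$ and $s=2q+1$. For every $\lambda>0$ there are positive definite matrices $\Sigma_1,\Sigma_2$ of size $p\in[2P,4P]$ with the following properties.*

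1. *Each has $k\in[2tP,4tP]$ nonzero pairs and at most $s$ off-diagonal nonzeros per row, and $\|\Sigma_1-\Sigma_2\|_\infty=\lambda$.*
2. *If $\widehat\Sigma\succeq0$ has at most $\varepsilon k$ false positives relative to each of them, then*
$$
\|\widehat\Sigma-\Sigma_a\|_F^2\ge c\lambda^2\sqrt{psk}/\varepsilon\qquad(a=1,2).
$$

The input $\Sigma_1$ satisfies (A1) for both matrices. Hence (6) is optimal jointly in $p,s,k$ and $\varepsilon$, up to constants, in the range $s\lesssim\sqrt p$, $p\lesssim k\lesssim ps$ and $(p/k)^{1/3}\lesssim\varepsilon\le1/32$.

### 5.2. Gaussian Samples

The matrices in Theorem 3 are badly conditioned. When $k$ is of order $ps$, the same cost appears for Gaussian data. Put $\lambda_0=\sqrt{(\log p)/n}$. Let $\mathcal U$ consist of the matrices with at most $s$ off-diagonal nonzeros per row and with eigenvalues in $[2^{-14}s\lambda_0,3]$.

**Theorem 4.** *Let $p\ge C$, let $s$ be an integer with $2^{10}\le s\le\min\{p^{1/3},1/\lambda_0\}$, and let $0\le\varepsilon\le2^{-10}$. Consider any PSD-valued estimator based on $n$ samples from $N(0,\Sigma)$, whose expected number of false positives is at most $\varepsilon ps$ for every $\Sigma\in\mathcal U$. Then*
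$$
\sup_{\Sigma\in\mathcal U}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\ \ge\ c\,\frac{ps\log p}{n}\,\min\Big\{s,\frac1\varepsilon\Big\}.
$$
*For $\varepsilon\ge1/s$, the estimator of Theorem 2 attains this bound up to a constant.*

Thresholding at a large multiple of $\lambda_0$ has at most one false positive in expectation. Every PSD correction that preserves its support therefore loses a factor of order $s$ in squared error. When $s\asymp1/\lambda_0$, the class $\mathcal U$ has bounded condition number, and all such corrections are inconsistent in normalized Frobenius norm. The estimator of Corollary 1 is consistent there as $\lambda_0\to0$.

**Remark.** Our constants are larger than those in (1), and the repair can raise a diagonal entry by more than a constant multiple of $\lambda$. We have not treated decomposable norms outside Section 2.2. For $\varepsilon\ge1$ and a matrix with $k$ nonzero pairs, exhaustive search for the sparsest feasible PSD matrix gives squared error $O(\lambda^2(p+k))$ with at most $k$ pairs. We do not know whether this is possible in polynomial time when $k\ll ps$.

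## Appendix

### A. Proof of Proposition 1

By Friedman's theorem (see Bordenave, 2020), a uniformly random simple 4-regular graph has second adjacency eigenvalue at most $2\sqrt3+o(1)$ with probability tending to one. For every large $p$, fix such a graph $G$ on $p$ vertices with second eigenvalue at most $7/2$. Let $A_G$ be its adjacency matrix and $L=I-A_G/4$. Then $L\mathbf 1=0$, and the spectrum of $L$ on $\mathbf 1^\perp$ lies in $[1/8,2]$.

Let $t=10a$, let $A$ be the adjacency matrix of any $t$-regular graph, and let $J=\mathbf 1\mathbf 1^\top$. Define
$$
\Sigma^*=L-\lambda(tI-A),\qquad Y=L-\lambda t(I-J/p).
$$
Both matrices annihilate $\mathbf 1$, and both are PSD because $\lambda t\le1/16$. Their entries differ by at most $\lambda$.

Put $\beta=(\lambda t-9\tau)/p>0$ and $X=\tau(1-9/p)J\succeq0$. Soft-thresholding the off-diagonal entries of $Y+X$ at level $\tau$ gives
$$
S=L-\lambda tI+\beta J+\tau I+2\tau A_G .
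$$
Here $S\mathbf 1=0$, so $SX=0$. On $\mathbf 1^\perp$, the eigenvalues of $S$ are at least $1/8-\lambda t-7\tau>0$. Thus $(S,X)$ satisfies the optimality conditions of the strictly convex program (2). The diagonal of $S$ is positive, and each off-diagonal entry equals $\beta>0$ or $-1/4+2\tau+\beta<0$. ∎

### B. Proof of Theorem 1

For $g\in\mathcal H$, condition (A1) gives $|\mu^*_g|>\lambda$, so $w_g=1$. For $g\in\mathcal W$ it gives $|\mu^*_g|\le3\lambda$, and hence $|\mu^*_g|\le3\lambda w_g$. Therefore $\mu^*$ is feasible in (3), and
$$
v\le\sum_{g\in\mathcal W}|\mu_g^*|\le3\lambda(k-|\mathcal H|).
$$
Every group of $\widetilde\mu-\mu^*$ has norm at most $2\lambda$. Consequently,
$$
\sum_{g\in\mathcal G}|\widetilde\mu_g-\mu^*_g|\le6\lambda k,\qquad \|(\widetilde\mu-\mu^*)_{\mathcal G}\|_2^2\le12\lambda^2k. \tag{8}
$$

Let $\zeta=\mu^\circ-\widetilde\mu$. Its groups are independent and centered, and $\zeta_g=0$ unless $g\in\mathcal W$ and $0<\pi_g<1$. In that case $|\zeta_g|$ equals $(1-\pi_g)\Lambda$ with probability $\pi_g$, and $\pi_g\Lambda$ otherwise. Thus
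$$
|\zeta_g|\le\Lambda,\qquad \mathbb E|\zeta_g|\le2|\widetilde\mu_g|,\qquad \mathbb E|\zeta_g|^2\le\Lambda|\widetilde\mu_g|.
$$
By Markov's inequality, each of the three tests
$$
\#\{g\in\mathcal W:\mu^\circ_g\ne0\}\le8v/\Lambda,\qquad \sum_g|\zeta_g|\le16v,\qquad \|\zeta\|_2^2\le8\Lambda v \tag{9}
$$
fails with probability at most $1/8$. Since $8v/\Lambda\le\varepsilon k$, inequalities (8) and (9) give the support bounds and (4).

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If $S_g$ are independent centered symmetric $N\times N$ matrices with $\|S_g\|_{\rm op}\le K$ and $\|\sum_g\mathbb ES_g^2\|_{\rm op}\le\sigma^2$, then $\mathbb E\|\sum_gS_g\|_{\rm op}\le\sigma\sqrt{2\ell}+K\ell/3$.

For $S_g=\mathcal A(\zeta_g)$ we may take $K=2\Lambda$. The last constraint in (3) allows $\sigma^2=3\Lambda\lambda s$. Hence the test
$$
\|\mathcal A(\zeta)\|_{\rm op}\le8\big(\sqrt{6\Lambda\lambda s\ell}+\Lambda\ell\big) \tag{10}
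$$
fails with probability at most $1/8$. Since $\mathcal A(\widetilde\mu)\succeq\kappa I$, Step 4 has $\tau\le\|\mathcal A(\zeta)\|_{\rm op}$. This proves (5), and $\mathcal A(\widehat\mu)\succeq\kappa I$ holds by construction. ∎

### C. Proof of Theorem 2

For a symmetric matrix $Z$ with zero diagonal, define its repair cost
$$
\varrho(Z)=\min\{\|d\|_2: Z+\operatorname{diag}(d)\succeq0\}.
$$
Every feasible $d$ is nonnegative. The function $\varrho$ is subadditive, and it does not increase when a set of rows and the same set of columns are zeroed. By diagonal dominance, the vector of absolute row sums of $Z$ is always feasible.

#### C.1. The repair cost of a random matrix

**Lemma 1.** *Suppose that the entries of $Z$ above the diagonal are independent, centered and bounded. Put $\rho_i=\sum_jZ_{ij}^2$. Then*
$$
\mathbb E\varrho(Z)\le C\Big(p\sum_i\mathbb E\rho_i^2\Big)^{1/4}.
$$

*Proof.* The program defining $\varrho$ is strictly feasible, so duality gives
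$$
\varrho(Z)=\max\{-\langle Z,X\rangle: X\succeq0,\ \|\operatorname{diag}X\|_2\le1\}.
$$
Write a feasible $X$ as $X_{ij}=a_ia_j\langle z_i,z_j\rangle$, where $\|a\|_4\le1$ and the $z_i$ are unit vectors. Grothendieck's inequality (see Pisier, 2012) implies that, for any real matrix $D$,
$$
\Big|\sum_{ij}D_{ij}\langle z_i,z_j\rangle\Big|\le2\max_{x,y\in\{\pm1\}^p}x^\top Dy.
$$
Taking $D_{ij}=a_ia_jZ_{ij}$ yields
$$
\varrho(Z)\le2\max_{\|x\|_4,\|y\|_4\le1}x^\top Zy .
$$
The right side is a norm of $Z$. By symmetrization, at the cost of a factor 2 in expectation we may replace $Z$ by $\bar Z=(\sigma_{ij}Z_{ij})$, where $\sigma_{ij}=\sigma_{ji}$ are independent signs. Condition on $Z$.

For $1\le b\le p$, let $M_b$ be the maximum of $u^\top\bar Zw$ over $u,w$ supported on a common set of $b$ indices, with $\|u\|_4\le1$ and $\|w\|_\infty\le1$. We may take $w$ to be a sign vector on that set. At the cost of a factor 2, we may restrict $u$ to a $1/2$-net of the $\ell_4$ ball with at most $5^b$ points. This leaves at most $(30p/b)^b$ pairs.

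For each pair, $u^\top\bar Zw$ is a Rademacher sum with variance
$$
\sum_{i<j}Z_{ij}^2(u_iw_j+u_jw_i)^2\le2\sum_iu_i^2\rho_i\le2\|\rho\|_2.
$$
The sub-Gaussian maximal inequality gives
$$
\mathbb E_\sigma M_b\le4\sqrt{\|\rho\|_2\,b\log(30p/b)}. \tag{11}
$$

Given $x,y$ in the $\ell_4$ ball, rank the indices by decreasing $x_i^4+y_i^4$. Let $x^j,y^j$ be the restrictions to the ranks in $[2^j,2^{j+1})$. Their entries are at most $2^{(1-j)/4}$ in absolute value. Writing $x^{\le j}$ and $y^{<j}$ for the corresponding partial sums, we have
$$
x^\top\bar Zy=\sum_j\Big((x^{\le j})^\top\bar Zy^j+(y^{<j})^\top\bar Zx^j\Big)
\le2\sum_{0\le j\le\log_2p}2^{(1-j)/4}M_{\min\{p,2^{j+1}\}}.
$$
By (11), the conditional expectation of the last sum is at most
$$
C\|\rho\|_2^{1/2}\sum_{0\le j\le\log_2p}2^{j/4}\sqrt{\log(30p/2^j)}\le C\|\rho\|_2^{1/2}p^{1/4}.
$$
Jensen's inequality completes the proof. ∎

#### C.2. Rounding and pruning

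Let $\widetilde\Sigma$ be the solution of (3), let $E$ be its restriction to $\mathcal W$, and let $Z=\mathcal A(\zeta)$. Put
$$
r_i=\Lambda^{-1}\sum_j|E_{ij}|,\qquad r=3\lambda s/\Lambda=\varepsilon s/8.
$$
Then $r_i\le r$, $\sum_ir_i=2v/\Lambda$, and $v\le3\lambda ps/2$.

The moment bounds in Appendix B give $\mathbb E\rho_i^2\le\Lambda^4(r_i^2+r_i)$. If $r\ge1$, it follows that $\sum_i\mathbb E\rho_i^2\le12\Lambda^2\lambda sv$, and we apply Lemma 1. If $r<1$, diagonal dominance gives
$$
\mathbb E\varrho(Z)^2\le\sum_i\mathbb E\Big(\sum_j|Z_{ij}|\Big)^2\le\Lambda^2\sum_i(r_i+4r_i^2)\le10\Lambda v.
$$
In both cases $\mathbb E\varrho(Z)\le C_0\Lambda^{1/2}(\lambda psv)^{1/4}$ for a universal constant $C_0$.

The number of entries of $\mathcal W$ kept in a given row has mean and variance at most $r$. The row is overloaded when this number exceeds $2r$, which by Chebyshev's inequality has probability at most $1/r$. Let $E^O$ be the part of $E$ in overloaded rows or columns. Then
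$$
\mathbb E\sum_i\Big(\sum_j|E^O_{ij}|\Big)^2\le r\Lambda\sum_{i,j}|E_{ij}|\cdot\frac2r=4\Lambda v.
$$
Hence each of the two tests
$$
\varrho(Z)\le8C_0\Lambda^{1/2}(\lambda psv)^{1/4},\qquad \sum_i\Big(\sum_j|E^O_{ij}|\Big)^2\le32\Lambda v \tag{12}
$$
fails with probability at most $1/8$. From now on, assume (9) and (12).

Let $Q$ be the projection onto the indices that are not overloaded. Then
$$
Z':=\Sigma'-\widetilde\Sigma=QZQ-E^O .
$$
Using $v\le3\lambda k$ and $k\le ps/2$, we obtain
$$
\|Z'\|_{1,\rm off}\le C\lambda k,\qquad \|Z'\|_F^2\le C\lambda^2k/\varepsilon,\qquad \varrho(Z')^2\le C\lambda^2\sqrt{psk}/\varepsilon. \tag{13}
$$
Also $\|Z'\|_\infty\le\max\{\Lambda,3\lambda\}$. Together with (8), these bounds prove (4).

Pruning can only reduce the counts in Theorem 1. Each row retains at most $s$ entries of $\mathcal H$ and at most $2r\le\varepsilon s$ entries of $\mathcal W$. A retained entry of $\mathcal W$ changes by at most $\Lambda$, and a deleted entry changes by $|E_{ij}|$. Therefore every absolute row sum of $Z'$ is at most $\beta:=3r\Lambda=9\lambda s$.

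#### C.3. The capped repair

Let $d^0$ attain $\varrho(Z')$, and let $U=\{i:d_i^0>\beta\}$. Let $f$ be the vector of absolute row sums of the part of $Z'$ lying in rows or columns of $U$. Then $f_i\le\beta$ and $\sum_if_i\le2\beta|U|$, so
$$
\|f\|_2^2\le2\beta^2|U|\le2\|d^0\|_2^2.
$$
Define $d'_i=d_i^0\mathbf 1\{i\notin U\}+f_i$. The first term repairs the principal submatrix of $Z'$ outside $U$. The second repairs the remainder, by diagonal dominance. Thus $Z'+\operatorname{diag}(d')\succeq0$, with $0\le d'_i\le18\lambda s$ and $\|d'\|_2\le3\varrho(Z')$.

Since $\widetilde\Sigma\succeq\kappa I$, the vector $d'$ is feasible in Step 4′, so $\|d\|_2\le3\varrho(Z')$. Now write
$$
\Delta=(\widetilde\Sigma-\Sigma^*)+Z'+\operatorname{diag}(d).
$$
Bound (6) follows from (8), (13) and $|\widetilde\Sigma_{ii}-\Sigma^*_{ii}|\le2\lambda$. The three terms have absolute row sums at most $2\lambda+8\lambda s$, $9\lambda s$ and $18\lambda s$ respectively, which proves (7). ∎

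### D. Proof of Theorem 3

**Construction.** Put $u=b^2$. Take $P/q^2$ disjoint affine planes over $\mathbb F_q$, and in each keep the lines of $t/u$ fixed slopes. Replace each line by $u$ copies, called *hubs*. There are $P$ points and $h=tP/q\le P$ hubs. Let $\Gamma\in\{0,1\}^{h\times P}$ be the incidence matrix. It has $q$ ones per row, $t$ per column, and $\iota=tP$ in total.

Use coordinates $z=(x,x',y,y')\in\mathbb R^h\times\mathbb R^h\times\mathbb R^P\times\mathbb R^P$. Let $Y$ be the matrix of the quadratic form
$$
K\|x'-\delta x\|_2^2+K\|y-y'\|_2^2-\frac{2\lambda}{\delta}\,x'^\top\Gamma y+\eta\|z\|_2^2.
$$
Obtain $\Sigma_1$ by adding $2\lambda x^\top\Gamma y$ to this form, and $\Sigma_2$ by adding $2\lambda x^\top\Gamma y'$. The small positive numbers $\delta\le1$ and $\eta$ are chosen below, independently of $K$ and $\widehat\Sigma$.

On the subspace $\{x'=\delta x,\ y'=y\}$, both forms equal $\eta\|z\|_2^2$. A form that is positive definite on the kernel of a PSD form becomes positive definite when a large multiple of the latter is added (Debreu, 1952). Hence $\Sigma_1,\Sigma_2\succ0$ for large $K$. We also take $K\ge\lambda/\delta$, so that all nonzero pairs have weight one. Each matrix has $k=h+P+2\iota$ nonzero pairs, and property 1 follows.

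**A test matrix.** Let $\widehat\Sigma$ be as in property 2, and put $F=\widehat\Sigma-Y$. Call a pair *new* if it is nonzero in $\widehat\Sigma$ and zero in $Y$. A new pair is a false positive for at least one of $\Sigma_1,\Sigma_2$. So there are at most $2\varepsilon k\le\iota/(4b)$ new pairs.

Obtain $W$ from $\Gamma$ in two stages. First, zero the entry $(i,j)$ whenever $(x_i,y_j)$ or $(x_i,y'_j)$ is new. Second, if more than $b$ of the $u$ entries joining a line to a point have been zeroed, zero all $u$ of them. Each stage removes at most $\iota/4$ entries, so $\langle W,\Gamma\rangle\ge\iota/2$.

Let $\Pi$ be the projection in $\mathbb R^h$ that averages over the copies of each line. Put $T=\Pi+b^{-1}(I-\Pi)$ and $\alpha=(qtu)^{1/4}$. For a standard Gaussian vector $g\in\mathbb R^h$, set
$$
x=\alpha T^{1/2}g,\qquad x'=\delta x,\qquad y=y'=W^\top T^{-1/2}g,\qquad X=\mathbb E zz^\top.
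$$
We bound the squared Frobenius norm of $X$ restricted to the support of $F$.

- The $(x,x)$ block contributes at most $\alpha^4\|T\|_F^2\le2\alpha^4h/u=2Pt^2$.
- The $(x,y)$ and $(x,y')$ blocks equal $\alpha W$. They vanish on the support of $F$.
- The four blocks within $(y,y')$ equal $W^\top T^{-1}W$. If $w\in\{0,1\}^u$ is the part of $W$ joining a line to a point, then either $w=0$ or $w$ has at most $b$ zeros. In both cases $w^\top T^{-1}w\le u+b^2=2u$. Hence the diagonal entries of $W^\top T^{-1}W$ are at most $2t$. Its other entries are at most $2u$ in absolute value, because two points share at most one line, and they meet the support of $F$ only at new pairs. These blocks therefore contribute at most $16Pt^2+4u^2\iota/(2b)\le18Pt^2$, where we used $b^3\le t$.
- The blocks involving $x'$ contribute $O(\delta^2)$, uniformly in $W$.

Choose $\delta$ so that the total is at most $25Pt^2$. Since $\operatorname{tr}X$ is bounded uniformly in $W$, we can choose $\eta$ so that $\eta\operatorname{tr}X\le\lambda\alpha\iota/2$.

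**Conclusion.** Both $X$ and $\widehat\Sigma$ are PSD, so
$$
0\le\langle X,\widehat\Sigma\rangle=-2\lambda\alpha\langle W,\Gamma\rangle+\eta\operatorname{tr}X+\langle X,F\rangle
\le-\tfrac12\lambda\alpha\iota+5t\sqrt P\,\|F\|_F.
$$
It follows that $\|F\|_F^2\ge\lambda^2bP\sqrt{qt}/100\ge c\lambda^2\sqrt{psk}/\varepsilon$.

Finally, $\widehat\Sigma$ vanishes on at least three quarters of the pairs where $\Sigma_a$ differs from $Y$. Thus $\|\Sigma_a-Y\|_F\le2\|\widehat\Sigma-\Sigma_a\|_F$, and so $\|F\|_F\le3\|\widehat\Sigma-\Sigma_a\|_F$. ∎

### E. Proof of Theorem 4

**The prior.** Take $G$ and $L$ from Appendix A. Put $\theta=\lambda_0/64$, $\kappa=\theta s/256$ and $t=s-4$. Call a graph $A$ *admissible* if it shares no edge with $G$ and has maximum degree at most $t$. For a pair $a=\{i,j\}$, let $u_a$ be the difference of the corresponding basis vectors. Define
$$
\Sigma_A=L+\kappa I-\theta\sum_{a\in A}u_au_a^\top .
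$$
The last term has norm at most $2\theta s\le1/32$ and annihilates $\mathbf 1$. Therefore $\Sigma_A\mathbf 1=\kappa\mathbf 1$, and the eigenvalues on $\mathbf 1^\perp$ lie in $[1/16,3]$. In particular, $\Sigma_A\in\mathcal U$.

Draw an admissible $A$ with probability proportional to $z^{|A|}$, where $z=t/(8p)$. Say that $a\notin A$ is *addable* if $A\cup\{a\}$ is admissible. Then
$$
\mathbb P(a\in A)=z\,\mathbb P(a\text{ is addable})\le z.
$$
Each expected degree is at most $t/8$, so a given vertex has degree $t$ with probability at most $1/8$. Every pair outside $G$ is thus addable with probability at least $1-z-1/4\ge1/2$. There are at least $p^2/4$ such pairs, which gives
$$
\mathbb E|A|\ge zp^2/8\ge ps/128. \tag{14}
$$

**Few edges of $A$ are detected.** For an addable pair $a$, let $\mathcal L_{A,a}$ be the likelihood ratio of the sample under $\Sigma_{A\cup\{a\}}$ against $\Sigma_A$. After whitening, the two distributions differ in a single direction, where the variance changes from $1$ to $1-\omega$. Here $\omega=\theta u_a^\top\Sigma_A^{-1}u_a\le\lambda_0/2$. Hence
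$$
\mathbb E_A\mathcal L_{A,a}^2=(1-\omega^2)^{-n/2}\le\exp(n\omega^2)\le p^{1/4}.
$$
Let $\mathrm{TP}$ count the edges of $A$ on which $\widehat\Sigma$ is nonzero, and let $\mathrm{FP}$ count the false positives. Put $f=\varepsilon ps$. A change of measure and the Cauchy–Schwarz inequality give
$$
\mathbb E\,\mathrm{TP}=z\sum_a\mathbb E\big[\mathbf 1\{a\text{ addable},\ \widehat\Sigma_a\ne0\}\,\mathcal L_{A,a}\big]
\le\big(\mathbb E\,\mathrm{FP}\cdot z^2p^{9/4}\big)^{1/2}\le\sqrt{fp}\le p+f.
$$
By the assumptions on $s$ and $\varepsilon$, we have $p+f\le ps/512$.

**Positivity forces a large error.** Let $\Delta=\widehat\Sigma-\Sigma_A$. Let $U$ be the set of ordered pairs that lie on the diagonal, in $G$, or in the support of $\widehat\Sigma$. Then
$$
\mathbb E|U|\le5p+2\,\mathbb E(\mathrm{TP}+\mathrm{FP})\le7(p+f).
$$
Outside $U$, the error equals $-\theta$ on the undetected edges of $A$ and is zero elsewhere. Since $\mathbf 1^\top\widehat\Sigma\mathbf 1\ge0$,
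$$
\sum_{(i,j)\in U}\Delta_{ij}\ge2\theta(|A|-\mathrm{TP})-\kappa p .
$$
By (14), the right side has expectation at least $\theta ps/128$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E\|\Delta\|_F^2\ge\frac{(\theta ps/128)^2}{7(p+f)}\ge c\,\frac{\lambda_0^2\,ps^2}{1+\varepsilon s},
$$
which is the claimed lower bound.

**Attainment.** Run the estimator of Theorem 2 on the sample second-moment matrix $Y$, with floor zero and $\lambda=M\lambda_0$. Return $Y$ if (3) is infeasible. Under (A1), there are at most $\varepsilon ps/2$ false positives, and the squared error is at most $C\lambda_0^2ps/\varepsilon$.

The complementary event has probability at most $p^{-10}$. By Appendix C, the construction always satisfies $\|\widehat\Sigma-Y\|_\infty\le28\lambda s$. Moreover, $\mathbb E(Y_{ij}-\Sigma_{ij})^4\le C/n^2$. This event therefore adds at most $p^{-8}$ expected false positives, and at most $Cp^2(\lambda^2s^2p^{-10}+p^{-5}/n)$ to the risk. Both contributions are absorbed by the stated bounds when $\varepsilon\ge1/s$. ∎
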